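# Limits of Discrimination and Precision of the Neural Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouvrie, Poggio, Rosasco, Smale, and Wibisono proved that the derived kernel can discriminate strings up to periodic shifts, and that in nonnegative architectures its range shrinks with depth. We determine how far these results can be improved for strings, with max pooling over all translations and the normalized inner product kernel. First, their discrimination theorem asks for an initial patch of size $3\ell+2$, where $\ell$ is the largest jump in patch size. We show that the exact threshold is $\max(\ell+1,2\ell-1)$. Second, whatever the templates, the length of the strings that can be discriminated grows with depth at a rate of at most $\sqrt2$ per layer. For initial patches of size at least 3, we find the exact maximum length at every depth $n\ge3$. Finally, for a fixed nonnegative and fully discriminative first layer of size at least 3, discriminating strings of length $L$ with exhaustive templates takes $\Theta(L^2)$ bits of precision in the kernel values. Every such architecture has all its kernel values within $2^{-cL^2}$ of 1, and an explicit one separates all inequivalent strings by $2^{-CL^2}$. The lower bound extends to arbitrary convex templates if the initial kernel is strictly positive. Gaussian stretching at a large enough scale reduces the precision to $O(\log L)$ bits.

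**Contents**

1 Introduction
2 The Neural Response on Strings
3 Limits of Discrimination
4 Range Compression and Precision
5 Conclusions and Open Questions
A–C Appendices

## 1 Introduction

A hierarchical architecture that pools over wide regions discards information. One that pools over narrow regions needs many layers, and each layer can push the encodings of different inputs closer together. In this paper we measure both effects for the neural response on strings and find the best compromise between them.

### 1.1 Background and Motivation

Smale et al. [7] introduced the neural response and the derived kernel. For patch sizes $1,2,\dots,n$ and exhaustive templates, they showed that the kernel determines a string up to reversal and checkerboard patterns. Bouvrie et al. [1] allowed the patch size to jump by up to $\ell$ per layer. They proved that only shifts of periodic strings are confused if the first layer is fully discriminative and has size at least $3\ell+2$. They noted that this bound is not tight, citing Wibisono's result [9] that sizes 2 and 3 suffice for $\ell=1$ and $\ell=2$.

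With two layers, the question is whether a string is determined by its set of substrings of length $k$. Tan and Shallit [8], building on Carpi and de Luca [2], showed that strings of length less than $2k$ are determined up to periodic shifts. One might therefore expect that the patch size can nearly double at every layer. We show that two layers are needed for each doubling. The obstruction comes from the extremal strings for the theorem of Fine and Wilf [5], which are classical in the theory of Sturmian words [3].

A separate result of [1] is range compression: once a nonnegative derived kernel is strictly positive, it tends to 1 as layers are added. In the experiments of [1], four layers were enough to exhaust single precision. Similar collapse has since been proved in other models. Dong et al. [4] obtained a doubly exponential rate for pure attention, and Joudaki and Hofmann [6] bounded the depth at which wide random networks exhaust a given precision. These results bound the range at a given depth. We ask how much precision a given task needs when the depth and the patch sizes are chosen as well as possible.

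### 1.2 Contributions and Organization of this Paper

The main sections contain the statements, and each has an appendix with its proofs.

**Section 2 – The neural response on strings.** We fix the model and state the results of [1] that we use or improve.

**Section 3 – Limits of discrimination.** We give a sufficient condition on the patch sizes for exhaustive templates, and a necessary condition that holds for all templates. Together they give the exact threshold in the theorem of [1] and, for initial patches of size at least 3, the exact maximum length at each depth $n\ge3$.

**Section 4 – Range compression and precision.** For a fixed nonnegative first layer and exhaustive templates, we show that the least precision is of order $L^2$, although the input has only $O(L)$ bits. We also prove that Gaussian stretching, a remedy proposed in [1], gives an exponential saving when its scale is large.

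## 2 The Neural Response on Strings

### 2.1 Neural Response and Derived Kernel

Let $S$ be a finite alphabet containing two distinct letters $a,b$. An architecture with $n\ge2$ layers has patch sizes $k_1<\dots<k_n=L$. Its *jumps* are $q_m=k_{m+1}-k_m$. We write $\ell_m=\max_{i<m}q_i$, with $\ell_1=0$, and $\ell=\ell_n$. The *windows* of $f\in S^{k_{m+1}}$ are its contiguous substrings $f_0,\dots,f_{q_m}$ of length $k_m$, listed from left to right.

We start from an initial feature map $N_1$ on $S^{k_1}$ and write $\widehat N_m=N_m/\|N_m\|$. Given a finite multiset $\mathcal T_m$ of template vectors, the neural response and derived kernel are

$$N_{m+1}(f)(\tau)=\max_{0\le i\le q_m}\langle \widehat N_m(f_i),\tau\rangle\quad(\tau\in\mathcal T_m),\qquad K_m(f,g)=\langle\widehat N_m(f),\widehat N_m(g)\rangle .$$

All responses are assumed to be nonzero. Two strings are *equivalent* at layer $m$ if $K_m(f,g)=1$. The kernel $K_1$ is *fully discriminative* if equivalence at layer 1 is equality.

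The templates are *exhaustive* if $\mathcal T_m$ consists of one vector $\widehat N_m(t)$ for each $t\in S^{k_m}$. They are *convex* if each is a convex combination of such vectors.

### 2.2 Discrimination and Range Compression

For strings of equal length, write $f\approx_P g$ if $f=g$ or if both are substrings of one bi-infinite string with period at most $P$. A string of length $L$ is *aperiodic* if it has no period at most $L/2$.

**Definition 2.1 (Discrimination).** *An architecture is* discriminative *if $K_n(f,g)=1$ holds exactly when $f\approx_{\ell+1}g$. It* identifies aperiodic strings *if $K_n(f,g)<1$ whenever $f$ is aperiodic and $g\ne f$.*

The first property is the one studied in [1]. The second describes a task that does not depend on the architecture.

**Theorem 2.2 (Theorem 5.13 in [1]).** *An architecture with exhaustive templates, fully discriminative $K_1$, and $k_1\ge3\ell+2$ is discriminative.*

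**Theorem 2.3 (Theorem 3.6 in [1], in the present setting).** *Suppose $N_1$ has nonnegative entries and the templates are convex. Then $\delta_m=\min_{f,g}K_m(f,g)$ satisfies $\delta_{m+1}\ge 2\delta_m/(1+\delta_m^2)$.*

We also use the following form of Proposition 5.4 in [1].

**Proposition 2.4.** *With exhaustive templates, $K_{m+1}(f,g)=1$ if and only if the windows of $f$ and the windows of $g$ represent the same set of equivalence classes at layer $m$.*

## 3 Limits of Discrimination

We begin with an example in which each pooling step is harmless alone, but their composition is not.

**Example 3.1.** Take patch sizes $3,5,8$, so that each is less than twice the previous one. The strings $f=bababaab$ and $g=ababaaba$ have the windows

$$f:\ babab,\ ababa,\ babaa,\ abaab,\qquad g:\ ababa,\ babaa,\ abaab,\ baaba .$$

The strings $babab$ and $ababa$ have the same set of substrings of length 3, and so do $abaab$ and $baaba$. Hence $K_3(f,g)=1$ for every choice of templates, although $f$ and $g$ are aperiodic.

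### 3.1 Sufficient and Necessary Conditions

Let $\theta(x)=\max(x+1,\,2x-1)$.

**Theorem 3.2.** *Consider an architecture with exhaustive templates and fully discriminative $K_1$. If*

$$k_m-q_m\ge\theta(\ell_m)\qquad\text{for }1\le m\le n-1,\tag{1}$$

*then it is discriminative. If moreover $n\ge3$, it identifies aperiodic strings.*

A converse needs more than a failure at one layer, because overlapping windows can allow later layers to recover what an earlier layer has lost. The next result assumes discrimination only at the top layer, and the jumps may come in any order.

**Theorem 3.3.** *Consider an architecture with any initial feature map and any templates. Suppose that it is discriminative or identifies aperiodic strings. Let $r_1\le\dots\le r_{n-1}$ be its jumps in sorted order. Then*

1. *$q_m\le k_m$ for $1\le m\le n-1$, and*
2. *$r_i+r_{i+1}\le k_1+r_1+\dots+r_{i-1}+1$ for $1\le i\le n-2$.*

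The idea is that after a jump of size $p$, the architecture cannot see the phase of a pattern of period $p$ or $p+1$. Two such patterns can overlap in $2p-1$ letters, so few windows notice the passage from one to the other. A second large jump then loses the position of this passage.

### 3.2 Exact Thresholds

**Corollary 3.4.** *In Theorem 2.2, the bound $3\ell+2$ can be replaced by $\max(\ell+1,2\ell-1)$. For every $\ell\ge1$, the theorem is false with any smaller integer bound.*

The thresholds are $2,3,5,7,9,\dots$, and the first two are Wibisono's values.

**Corollary 3.5.** *Consider an architecture with $n\ge3$ layers, exhaustive templates, fully discriminative $K_1$, and $2\le q_1\le\dots\le q_{n-1}$. It is discriminative if and only if $k_{m+2}\le2k_m+1$ for $1\le m\le n-2$.*

Given $k\ge3$, define

$$M_1=k,\qquad M_2=\Big\lfloor\frac{3k+1}2\Big\rfloor,\qquad M_{m+2}=2M_m+1 .$$

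For $k=3$ this is the sequence $3,5,7,11,15,23,31,\dots$. Since $M_m+1$ doubles every two steps,

$$2^{m/2-1}(k+1)\le M_m+1\le 2^{m/2}(k+1).\tag{2}$$

**Theorem 3.6.** *Let $k_1=k\ge3$ and $n\ge3$.*

1. *Every $n$-layer architecture that is discriminative or identifies aperiodic strings has $L\le M_n$.*
2. *If $M_{n-1}<L\le M_n$, then the architecture with patch sizes $M_1,\dots,M_{n-1},L$, exhaustive templates, and any fully discriminative $K_1$ has both properties.*

### 3.3 Discussion

The proof of Theorem 3.3 uses only that the encoding of a string is a function of the *set* of encodings of its windows. The bound $L\le M_n$ therefore holds for every kernel function. It also applies to networks of any width in which a first convolution is followed by stride-one max pooling layers, without padding, and by arbitrary maps applied identically at each position.

## 4 Range Compression and Precision

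### 4.1 Setting and Preliminaries

In this section we fix $S$, an integer $k\ge3$, and a map $N_1$ on $S^k$ with nonnegative entries and fully discriminative kernel. The Hamming kernel of [1] is an example. Constants may depend on these data, but not on the rest of the architecture.

The *margin* at layer $m$ is

$$\mu_m=\min\{1-K_m(f,g)\mid K_m(f,g)<1\}.$$

We call $\log_2(1/\mu_n)$ the *precision* of the architecture. Up to an additive constant, it is the number of binary digits of $K_n(f,g)$ needed to see whether $f$ and $g$ are equivalent.

### 4.2 Quadratic Precision

**Theorem 4.1.** *There are constants $c,C>0$ such that the following hold for all sufficiently large $L$.*

1. *Consider any architecture on strings of length $L$, with initial map $N_1$ and exhaustive templates, that is discriminative or identifies aperiodic strings. Then*
$$1-K_n(f,g)\le2^{-cL^2}\qquad\text{for all }f,g\in S^L .$$
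*If $K_1$ is strictly positive, the same holds for arbitrary convex templates.*
2. *The architecture of Theorem 3.6(2) with initial map $N_1$ satisfies*
$$1-K_n(f,g)\ge2^{-CL^2}\qquad\text{whenever }f\not\approx_{\ell+1}g .$$

The exponent 2 is the ratio of two rates. The precision doubles at every layer, while the length that can be discriminated doubles at every second layer.

**Example 4.2.** Let $k=3$, $L=100$, and $K_1\ge1/2$. Since $M_{10}=95$, at least 11 layers are needed. For any convex templates, inequality (7) below then gives $1-K_n\le2\cdot3^{-1024}<2^{-1600}$.

### 4.3 Gaussian Stretching

Gaussian stretching [1, Section 3.4] with exhaustive templates replaces the recursion by

$$N_{m+1}(f)(t)=\max_i\, e^{-2\gamma(1-K_m(f_i,t))}\qquad(t\in S^{k_m}),$$

where $K_m$ is still the normalized inner product of the responses.

**Proposition 4.3.** *Take the patch sizes of Theorem 3.6(2) and $\gamma=L^5\ln|S|$. For all sufficiently large $L$, stretching leaves the equivalence classes at every layer unchanged, and every layer has margin at least $1/(2L^4)$.*

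### 4.4 Discussion

For patch sizes $M_1,\dots,M_n$ and large $n$, Theorem 4.1 gives $1-K_n(f,g)=2^{-\Theta(2^n)}$ for *every* inequivalent pair. Thus the doubly exponential rate that follows from Theorem 2.3 is attained, up to a constant in the exponent. For these architectures, this also bears on the question in [1, Section 5.5] about strings that differ in a few letters. Changing one letter and changing all of them give exponents of the same order, provided the two strings are inequivalent.

Our lower bound concerns stored kernel values, as in the experiments of [1]. It is not a lower bound for all algorithms that decide equivalence.

## 5 Conclusions and Open Questions

**Conclusions.** For strings and max pooling over all translations, we found the exact threshold in the discrimination theorem of [1] and showed that the best growth rate is $\sqrt2$ per layer. With a fixed nonnegative first layer and exhaustive templates, this rate and range compression make the least precision quadratic in the input length.

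**Open questions.**

- *Orthogonal initial features.* If $K_1$ takes the value 0, our precision lower bound covers only exhaustive templates. Can other convex templates do better?
- *Order of the jumps.* Corollary 3.5 assumes nondecreasing jumps. Which arbitrary sequences of patch sizes are discriminative?
- *Images.* What replaces $\sqrt2$ in two dimensions?

## A Appendix: The Neural Response on Strings

*Proof of Proposition 2.4.* Equivalent windows have equal normalized responses, so equal sets of classes give $N_{m+1}(f)=N_{m+1}(g)$. Conversely, if $K_{m+1}(f,g)=1$, the two responses are positive multiples of each other. Both have largest coordinate 1, so they are equal. The coordinates of $N_{m+1}(f)$ equal to 1 are those indexed by strings equivalent to a window of $f$. Hence the sets of classes agree. □

## B Appendix: Limits of Discrimination

### B.1 Periodic Strings

We use two published results.

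**Theorem B.1 (Fine and Wilf [5]).** *A string with periods $p,p'$ and length at least $p+p'-\gcd(p,p')$ has period $\gcd(p,p')$. In particular, two bi-infinite strings with periods at most $P$ that share a substring of length $\max(1,2P-2)$ are shifts of each other.*

**Theorem B.2 (Tan and Shallit [8, Theorem 15]).** *Let $k\ge q+1$. Over any alphabet, two strings $f,g$ of length $k+q$ have the same set of substrings of length $k$ if and only if $f\approx_{q+1}g$.*

Let $Z$ be a bi-infinite string with least period $p$. Call its finite substrings, including the empty one, *$Z$-strings*. Two $Z$-strings of equal length that agree in $p$ consecutive positions are equal.

For a string $x$, let $\lambda(x)$ be the least number of letters that must be deleted from its left end to leave a $Z$-string. Define $\rho(x)$ in the same way for the right end. A factorization $f=uRv$ is a *run decomposition* if $R$ is a $Z$-string that ceases to be one when extended by an adjacent letter of $f$.

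**Lemma B.3.**

1. *If $xy$ and $yz$ are $Z$-strings and $|y|\ge p-1$, then $xyz$ is a $Z$-string.*
2. *If $x$ is not a $Z$-string, then $\lambda(x)+\rho(x)\ge|x|-p+2$.*
3. *Let $f=uRv$ be a run decomposition. If $x$ consists of the last $d\ge1$ letters of $u$ followed by a prefix of $R$ of length at least $p-1$, then $\lambda(x)=d$. The mirror statement holds for $v$ and $\rho$.*

*Proof.* All $Z$-strings of length $p$ have the same letter counts, so $p-1$ consecutive letters of $Z$ determine the next one. The distance between two occurrences of $y$ in $Z$ is therefore a period of $Z$, and hence a multiple of $p$. So we can align the occurrences of $xy$ and $yz$, which proves (1).

If (2) failed, the longest prefix and the longest suffix of $x$ that are $Z$-strings would cover $x$ and overlap in at least $p-1$ letters. Then $x$ would be a $Z$-string by (1).

In (3), clearly $\lambda(x)\le d$. If $\lambda(x)<d$, then (1) extends $R$ by the last letter of $u$, a contradiction. □

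### B.2 The Sufficient Condition

**Lemma B.4.** *Let $P,q\ge1$, $k\ge2P-1$, and $k-q\ge\max(P,2P-3)$. The length-$k$ windows of $f,g\in S^{k+q}$ represent the same set of $\approx_P$-classes if and only if $f\approx_{\max(P,q+1)}g$.*

*Proof.* Call a string of length $k$ *periodic* if it has a period at most $P$, and *rigid* otherwise. By Theorem B.1, a periodic string lies in exactly one bi-infinite string $Z$ of period at most $P$, up to shift. So $\approx_P$ is an equivalence relation on $S^k$. The class of a periodic string consists of all $Z$-strings of length $k$, and a rigid string is alone in its class.

Suppose $f$ and $g$ are $Z$-strings, where $Z$ has period $p$. If $p\le P$, all their windows lie in one class. If $p\le q+1$, each has all $Z$-strings of length $k$ as windows. This proves one direction.

Now suppose the sets of classes agree, so that $f$ and $g$ have the same rigid windows and the same periodic classes. For any $Z$ with least period $p\le P$, Lemma B.3(2) gives

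$$\lambda(x)+\rho(x)\ge k-P+2\ge q+2\qquad\text{for every rigid }x.\tag{3}$$

**Case 1: no periodic class occurs.** Then $f$ and $g$ have the same set of windows, and Theorem B.2 applies.

**Case 2: exactly one periodic class occurs.** Let it belong to $Z$, with least period $p$. Extend a periodic window of each string to obtain run decompositions $f=uRv$ and $g=u'R'v'$. Then $|u|+|v|\le q$ and $|u'|+|v'|\le q$.

A window of $f$ not contained in $R$ either starts in $u$ or ends in $v$, but not both. It contains at least $k-q\ge p$ letters of $R$. By Lemma B.3(3), the windows starting in $u$ have $\lambda=|u|,\dots,1$, and those ending in $v$ have $\rho=1,\dots,|v|$. None is a $Z$-string, so these are exactly the rigid windows of $f$. The same description holds for $g$.

A rigid window $x$ of $g$ with $\lambda(x)\le|u'|+1$ must start in $u'$. Otherwise

$$\lambda(x)+\rho(x)\le|u'|+1+|v'|\le q+1,$$

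contradicting (3).

If $|u|>|u'|$, then $f$ has a rigid window with $\lambda=|u'|+1$. As a window of $g$ it starts in $u'$, so it has $\lambda\le|u'|$, which is impossible. By symmetry, $|u|=|u'|$. If $u$ is nonempty, then $f_0$ is a window of $g$ that starts in $u'$ and has $\lambda=|u'|$, so $f_0=g_0$. The mirror argument gives $|v|=|v'|$, and $f_q=g_q$ if $v$ is nonempty.

If $u$ and $v$ are both empty, then $f$ and $g$ are $Z$-strings, so $f\approx_Pg$. Otherwise $u=u'$, $v=v'$, and $R,R'$ agree in their first or last $p$ letters. Hence $f=g$.

**Case 3: at least two periodic classes occur.** By Theorem B.1, windows $f_i,f_j$ in different periodic classes overlap in fewer than $\max(1,2P-2)$ letters. Their overlap is $k-|i-j|\ge k-q\ge\max(1,2P-3)$. This forces $k-q=2P-3$ and $\{i,j\}=\{0,q\}$.

So there are exactly two periodic classes, those of $f_0$ and $f_q$, and the windows $f_1,\dots,f_{q-1}$ are rigid. The same holds for $g$. Also $q=k-2P+3\ge2$, so $f_1$ is rigid.

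Let $Z$ be the bi-infinite string of $f_0$. Taking $R=f_0$ gives a run decomposition of $f$, so $\rho(f_i)=i$. One of $g_0,g_q$ is a $Z$-string. If it were $g_q$, we would have $\lambda(g_i)=q-i$. Since $f_1=g_i$ for some $1\le i\le q-1$, this would give $\lambda(f_1)+\rho(f_1)\le q$, contradicting (3).

Therefore $g_0$ is a $Z$-string and $\rho(g_i)=i$. Matching the rigid windows by their values of $\rho$ gives $f_i=g_i$ for $1\le i\le q-1$. Now $f_0$ and $g_0$ lie in the same periodic class and agree in $k-1\ge P$ consecutive positions, so they are equal. Likewise $f_q=g_q$, and hence $f=g$. □

*Proof of Theorem 3.2.* We show by induction that equivalence at layer $m$ is $\approx_{\ell_m+1}$. For $m=1$, both relations are equality.

For the inductive step put $P=\ell_m+1$, so that (1) reads $k_m-q_m\ge\max(P,2P-3)$. We also have $k_m\ge2P-1$. This is trivial for $m=1$. Otherwise $\ell_m=q_j$ for some $j<m$, and $k_m\ge k_j+q_j\ge2q_j+1$. Proposition 2.4 and Lemma B.4 complete the step.

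Now let $n\ge3$ and $\ell=q_j$. By (1), $k_{j+1}\ge2\ell+\theta(\ell_j)$. Either $j\ge2$ and $\theta(\ell_j)\ge2$, or $j=1$ and $L>k_2$. In both cases $\ell+1\le L/2$, so every aperiodic string is alone in its class. □

### B.3 The Necessary Condition

For a bi-infinite string $W$, let $W[i,j]$ be its substring on positions $i,\dots,j$. Define

$$e_m(i)=\widehat N_m\big(W[i,i+k_m-1]\big),\qquad C_m=\{i\in\mathbb Z\mid e_m(i)\ne e_m(i+1)\}.$$

If neither $i$ nor $i+q_m$ lies in $C_m$, then

$$\{e_m(i),\dots,e_m(i+q_m)\}=\{e_m(i+1),\dots,e_m(i+q_m+1)\},$$

so $i\notin C_{m+1}$. That is,

$$C_{m+1}\subseteq C_m\cup(C_m-q_m).\tag{4}$$

Let $Z_p$ be the bi-infinite string with $b$ at the multiples of $p$ and $a$ elsewhere. Let $W_p$ have $b$ at the positions

$$\dots,\,-2p,\ -p,\ 0,\ p+1,\ 2(p+1),\,\dots$$

and $a$ elsewhere. Then $W_p$ agrees with $Z_p$ on $(-\infty,p-1]$ and with $Z_{p+1}$ on $[1-p,\infty)$.

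**Lemma B.5.** *Let $x,y\ge p$ and $L=x+y+1$. Every period $d$ of $W_p[-x,y]$ satisfies $d\ge L/2+1$, with equality only if $y=x+1$.*

*Proof.* Positions $-p$ and $0$ carry $b$. If $d\le y$, then so do $d-p$ and $d$. But a $b$ at a positive position is preceded by $p$ copies of $a$. Hence $d\ge y+1$.

Positions $1,\dots,p$ carry $a$. If $d\le x+1$, then so do $1-d,\dots,p-d$. But these $p$ positions lie in $(-\infty,p-1]$ and include a multiple of $p$. Hence $d\ge x+2$. Adding the two bounds proves the lemma. □

*Proof of Theorem 3.3.* In each step we exhibit a failure of both properties in Definition 2.1.

**Step 1: $2\ell\le L$.** Let $W$ carry $a$ at positions $\le0$ and $b$ at positions $\ge1$. Then $C_1\subseteq[1-k_1,0]$. By (4), an element of $C_n$ is an element of $C_1$ minus the sum of some of the jumps. It is at most $-\ell$ if that sum includes a fixed largest jump, and at least $1-L+\ell$ otherwise.

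If $2\ell>L$, it follows that $\ell-L\notin C_n$. Thus $a^{L-\ell+1}b^{\ell-1}$ and $a^{L-\ell}b^{\ell}$ are equivalent. Since $\ell>L-\ell\ge1$, each contains both letters and has no period less than $L$. Their letter counts differ, so they are not even related by $\approx_L$. As $\ell+1\le L$, both properties fail.

**Step 2: $q_j\le k_j$ for every $j$.** Put $p=q_j$ and take $W=W_p$. A string of length $k_{j+1}$ has $p+1$ windows. So all substrings of $Z_p$ of this length have the same set of windows, and the same is true of $Z_{p+1}$. Hence $i\notin C_{j+1}$ if $i+k_{j+1}\le p-1$ or $i\ge1-p$, which gives

$$C_{j+1}\subseteq[-k_j,\,-p].\tag{5}$$

Suppose $p>k_j$. Then $C_{j+1}$ is empty, and by (4) so is $C_n$. Thus all substrings of $W_p$ of length $L$ are equivalent.

These include a substring of $Z_p$ and a substring of $Z_{p+1}$. Since $L\ge2\ell$, Theorem B.1 with $P=\ell+1$ shows that these two are distinct and are not related by $\approx_{\ell+1}$.

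They also include an aperiodic string. If $L>2p$, take $W_p[-p,L-p-1]$ and use Lemma B.5. If $L=2p$, take $W_p[1-p,p]=a^{p-1}ba^p$. So both properties fail.

**Step 3: the sorted inequality.** Put $s=k_1+r_1+\dots+r_{i-1}$, and suppose $r_i+r_{i+1}\ge s+2$. Let $J$ be the set of layer indices of the jumps $r_i,\dots,r_{n-1}$. Set

$$j=\min J,\qquad p=q_j,\qquad r=\min_{m\in J\setminus\{j\}}q_m .$$

Then $p+r\ge r_i+r_{i+1}\ge s+2$, and

$$s=k_j+\sum_{m>j,\ m\notin J}q_m .$$

Step 2 gives $s\ge k_j\ge p$, and therefore $r\ge2$.

Take $W=W_p$. By (4) and (5), an element of $C_n$ is an element of $[-k_j,-p]$ minus the sum of some jumps $q_m$ with $m>j$. It is at least $-s$ if no index in $J$ is used. Otherwise it is at most $-p-r\le-s-2$. Hence $-s-1\notin C_n$, and the strings

$$f=W_p[-s-1,\,L-s-2],\qquad g=W_p[-s,\,L-s-1]$$

are equivalent.

We have $s\ge p$ and $L-s\ge p+r\ge p+2$, so Lemma B.5 applies to both strings, and both are aperiodic. They are distinct because $W_p$ is not constant on $[-s-1,L-s-1]$. The equality case of Lemma B.5 cannot hold for both, so one of them has no period at most $L/2+1$. By Step 1, $\ell+1\le L/2+1$, so $f\not\approx_{\ell+1}g$. Again both properties fail. □

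### B.4 Exact Thresholds

*Proof of Corollary 3.4.* Suppose $k_1\ge\theta(\ell)$. Since $k_m\ge k_1+\ell_m$ and $q_m\le\ell$,

$$k_m-q_m\ge\ell_m+\max(1,\ell-1)\ge\theta(\ell_m),$$

and Theorem 3.2 applies.

If $\ell\ge2$ and $k_1\le2\ell-2$, the patch sizes $k_1,k_1+\ell,k_1+2\ell$ violate Theorem 3.3(2). If $\ell=1$, the patch sizes $1,2,3$ make $ab$ equivalent to $ba$. Hence $aab$ is equivalent to $baa$, although $aab\not\approx_2baa$. □

*Proof of Corollary 3.5.* The jumps are already sorted, so Theorem 3.3(2) reads $q_m+q_{m+1}\le k_m+1$. This is the stated condition.

Conversely, that condition gives $k_1-q_1\ge q_2-1\ge1=\theta(0)$, and

$$k_{m+1}-q_{m+1}\ge2q_m-1=\theta(\ell_{m+1}).$$

So (1) holds. □

*Proof of Theorem 3.6.* Put $s_i=k+r_1+\dots+r_{i-1}$, so that $s_1=M_1$ and $s_n=L$. Theorem 3.3(2) gives $s_{i+2}\le2s_i+1$. It also gives $2r_1\le k+1$, so $s_2\le M_2$. By induction $s_i\le M_i$, which proves the first part.

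The differences $d_m=M_{m+1}-M_m$ satisfy $d_1=\lfloor(k+1)/2\rfloor\ge2$, $d_2=\lceil(k+1)/2\rceil$, and $d_{m+2}=2d_m$. They are therefore nondecreasing. By the proof of Corollary 3.5, the sizes $M_1,\dots,M_n$ satisfy (1). Reducing the last jump preserves (1), so Theorem 3.2 proves the second part. □

## C Appendix: Range Compression and Precision

### C.1 Quadratic Precision

**Lemma C.1.** *Let $\equiv$ be an equivalence relation on $S^{k_m}$, and let $\mu>0$. Suppose $G(x,t)\in[0,1]$ depends on $x$ only through its class, equals 1 if $x\equiv t$, and is at most $1-\mu$ otherwise. For $f\in S^{k_{m+1}}$, put $F_f(t)=\max_iG(f_i,t)$. If the windows of $f$ and $g$ represent the same set of classes, then $F_f=F_g$. Otherwise*

$$1-\frac{\langle F_f,F_g\rangle}{\|F_f\|\,\|F_g\|}\ \ge\ \frac{\mu^2}{2\,\|F_f\|^2\|F_g\|^2}.\tag{6}$$

*Proof.* The first claim is immediate. For the second, we may assume that a window $x$ of $f$ is equivalent to no window of $g$. With $y=g_0$,

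$$F_f(x)F_g(y)-F_f(y)F_g(x)\ge1-(1-\mu)=\mu .$$

By Lagrange's identity, $\|F_f\|^2\|F_g\|^2-\langle F_f,F_g\rangle^2$ is the sum of the squares of all such $2\times2$ minors, so it is at least $\mu^2$. Divide by $\|F_f\|^2\|F_g\|^2$ and use $1-z\ge(1-z^2)/2$. □

*Proof of Theorem 4.1(1).* Put $\varepsilon_m=(1-\delta_m)/(1+\delta_m)$. Theorem 2.3 says that $\varepsilon_{m+1}\le\varepsilon_m^2$, so

$$1-K_n(f,g)\le2\varepsilon_n\le2\,\varepsilon_m^{\,2^{n-m}}\qquad\text{for }m\le n.\tag{7}$$

By Theorem 3.3(1) we have $L\le2^{n-1}k$, so $n\ge k+2$ when $L$ is large. Theorem 3.6(1) and (2) then give

$$2^n\ge\Big(\frac{L+1}{k+1}\Big)^2 .$$

It thus suffices to bound $\delta_m$ away from 0 for one fixed $m\le k+2$, uniformly over the architectures considered. If $K_1$ is strictly positive, take $m=1$.

For exhaustive templates we take $m=k+2$. We claim that $K_j(x,y)>0$ whenever $x,y\in S^{k_j}$ share a substring of length $k$. For $j=1$ this holds because $x=y$. For the inductive step, choose windows $x'$ of $x$ and $y'$ of $y$ that contain the shared substring. At the template indexed by $x'$, the response of $x$ is 1 and the response of $y$ is at least $K_{j-1}(y',x')>0$. All coordinates are nonnegative, so the claim follows.

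Since $k_{k+1}\ge2k$, for any $f,g\in S^{k_{k+2}}$ there is a string $t\in S^{k_{k+1}}$ containing the length-$k$ prefixes of both. By the claim, both responses are positive at $t$. Hence $\delta_{k+2}>0$.

The value $\delta_{k+2}$ is determined by $k_2,\dots,k_{k+2}$. By Theorem 3.3(1), these sizes can take only finitely many values. So the bound is uniform. □

*Proof of Theorem 4.1(2).* Apply Lemma C.1 with $G=K_m$. The responses at layer $m+1$ have $|S|^{k_m}$ coordinates in $[0,1]$, so

$$\mu_{m+1}\ge\frac{\mu_m^2}{2|S|^{2k_m}} .$$

Writing $\beta_m=\log_2(1/\mu_m)$, we get $\beta_{m+1}\le2\beta_m+1+2k_m\log_2|S|$. Therefore

$$\frac{\beta_n}{2^n}\le\frac{\beta_1}2+\sum_{m=1}^{n-1}\frac{1+2k_m\log_2|S|}{2^{m+1}} .$$

By (2), $k_m\le2^{m/2}(k+1)$, so the right side is bounded independently of $n$. Also $L>M_{n-1}$ and (2) give $2^n\le8(L+1)^2/(k+1)^2$. Hence $\beta_n\le CL^2$. The architecture is discriminative, so this bound applies to every pair with $f\not\approx_{\ell+1}g$. □

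### C.2 Gaussian Stretching

*Proof of Proposition 4.3.* We use induction on the layer. For large $L$ we have $\mu_1\ge1/(2L^4)$. Assume both claims hold at layer $m$, and put $G=e^{-2\gamma(1-K_m)}$. On inequivalent pairs,

$$G\le e^{-\gamma/L^4}=|S|^{-L}\le\tfrac12 .$$

So Lemma C.1 applies with $\mu=1/2$. In particular, the classes at layer $m+1$ are those described by Proposition 2.4.

By the proof of Theorem 3.2, each class at layer $m$ has at most $\ell+1\le L/2$ elements. A string $f$ also has at most $\ell+1$ windows. So at most $L^2/4$ coordinates of $F_f$ equal 1, and the others are at most $|S|^{-L}$. Hence $\|F_f\|^2\le L^2/4+1\le L^2/2$, and (6) gives $\mu_{m+1}\ge1/(2L^4)$. □
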